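# Testing normality of innovations when the volatility is unknown and has geometrically fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one can test that the innovations of a $d$-variate time series are Gaussian if the volatility has no parametric form. The conditional covariance matrix is an unknown, uniformly positive definite function of the infinite past. It has at most quadratic growth and Hölder smoothness $s>0$ in a norm that discounts lag $k$ by $\varrho^k$, a class that includes GARCH models. We assume a logarithmic moment bound for the series, and innovation densities that have three moments and are smooth and positive near the origin. For all $s$ and $d$, we prove that the minimax separation rate in a weighted $L^2$-distance between characteristic functions is
$$\exp\Big(-4s\sqrt{\log(1/\varrho)\log(n)/d}\Big),$$
up to powers of $\log n$. This rate is slower than every power of $n$. It also gives the detection threshold for Student innovations at each individual model in the interior of the class. Neither stationarity nor mixing is required.

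AMS classification numbers: 62M10, 62G10, 62G20, 62H15.

## 1. Introduction

Let $X_j=\Sigma_j^{1/2}\varepsilon_j$ be a $d$-variate time series, where the innovations $\varepsilon_j$ are i.i.d. and standardized, and the matrix $\Sigma_j$ is determined by the past. Henze, Jiménez-Gamero and Meintanis (2019) proposed tests for normality of $\varepsilon_j$ that use the product of the empirical characteristic and moment generating functions. Their motivation was an old question about financial returns: can volatility alone account for the heavy tails, or must the innovations be non-Gaussian? For a parametric GARCH specification, they found that estimating the parameter leaves the limit null distribution unchanged, because errors in $\Sigma_j$ cancel to first order.

This theory takes the specification to be correct, as do the related works of Bai and Chen (2008) and Henze and Jiménez-Gamero (2019). However, a wrong volatility turns Gaussian innovations into heavy-tailed residuals. A rejection therefore need not say anything about the innovations.

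In this paper we determine how well the question can be answered without a specification. We retain two qualitative features of GARCH models: $\Sigma_j$ is a smooth function of the past, and the influence of the past fades geometrically. Let $s$ be the smoothness and $\varrho$ the discount factor, and put
$$\ell=\log(1/\varrho),\qquad \lambda=\sqrt{\ell\log(n)/d},\qquad \rho_n=\mathrm e^{-4s\lambda}.\tag{1.1}$$
Under the conditions of Section 2, the smallest departure from normality that is uniformly detectable from $n$ observations equals $\rho_n$, up to powers of $\log n$. No finite degree of smoothness restores a polynomial rate.

The obstruction is present at every model in the interior of the class. Consider such a model with Student innovations having $\nu$ degrees of freedom, and suppose that it obeys our moment bound. As $\nu\to\infty$, the sample size needed to rule out Gaussian innovations satisfies
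$$\log n\sim\frac{d\,(\log\nu)^2}{16\,s^2\log(1/\varrho)}.\tag{1.2}$$
With known volatility, the sample kurtosis needs only of the order of $\nu^2$ observations.

For nonparametric models with a single lag, a test for Gaussian innovations was given by Neumeyer and Selk (2013); see also Hušková et al. (2019). The notion of fading memory is that of Boyd and Chua (1985). Rates slower than any power of $n$ are known for regression on infinite-dimensional covariates, see Mas (2012), Meister (2016) and Hong and Linton (2020). We are not aware of an earlier separation rate for the innovation distribution under infinite memory.

Our methods are closest to those for quadratic functionals and variance estimation with independent observations. The correction by a projection kernel comes from Bickel and Ritov (1988), Laurent (1996) and Robins et al. (2008). Lower bounds that randomize a nuisance function on rarely visited cells appear in Robins et al. (2009) and Shen et al. (2020), and a related idea is used by Shah and Peters (2020). In those variance problems, Aronow and Lopatto (2026) showed that a rough design density can change the rate if $s>1$. Here the design is infinite-dimensional and is generated by the responses. This creates a dependence problem, but it also allows us to estimate the design density one factor at a time.

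Section 2 introduces the model, and Section 3 states the main result. Section 4 deals with Student innovations and provides the lower bound. Section 5 constructs a test that attains the rate. Section 6 contains some final comments, and the longer proofs are given in Section 7.

We write $|\cdot|$ for the Euclidean norm of a vector, the spectral norm of a matrix and the volume of a set. Inequalities between symmetric matrices refer to the Loewner order. The characteristic function of a density $f$ is $\varphi_f$, and $\varphi_0(t)=\exp(-|t|^2/2)$. Positive constants $c$ and $C$ may change from line to line, and they depend only on the parameters $d,s,\varrho,L,\gamma$ of Section 2. Both $a\lesssim b$ and $a=\widetilde O(b)$ mean that $|a|\le(\log n)^Cb$ for all large $n$.

## 2. Volatility with fading memory

Fix $d\ge1$, $s>0$ and $0<\varrho<1$. Let $\mathbb H$ be the Hilbert space of sequences $x=(x_1,x_2,\ldots)$ in $\mathbb R^d$ with
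$$\|x\|^2=\sum_{k\ge1}\varrho^{2k}|x_k|^2<\infty,$$
and let $\mathbb B$ be its open unit ball. Put $q=\lceil s\rceil-1$. For a map $F$ with $q$ Fréchet derivatives on an open convex set $A\subset\mathbb H$, write
$$\|F\|_{C^s(A)}=\sum_{k=0}^q\sup_{x\in A}\|D^kF(x)\|+\sup_{x\ne y\in A}\frac{\|D^qF(x)-D^qF(y)\|}{\|x-y\|^{s-q}}.$$

We observe $X_1,\ldots,X_n$ from
$$X_j=\Sigma(\mathbf X_j)^{1/2}\varepsilon_j,\qquad \mathbf X_j=(X_{j-1},X_{j-2},\ldots),\qquad j\ge1.\tag{2.1}$$
Here $\Sigma$ is a Borel map from $\mathbb H$ to the positive definite matrices. The $\varepsilon_j$ are i.i.d. with density $f$, mean zero and covariance matrix $\mathrm I_d$. The unobserved initial past $\mathbf X_1$ is a random element of $\mathbb H$ that is independent of the innovations. A *model* consists of $\Sigma$, $f$ and the law of $\mathbf X_1$. We use the following assumptions.

**(A.1)** $L^{-1}\mathrm I_d\le\Sigma(x)\le L(1+\|x\|^2)\mathrm I_d$ for each $x\in\mathbb H$, and $\|\Sigma\|_{C^s(\mathbb B)}\le L$.

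**(A.2)** $\mathbb E\log(1+\|\mathbf X_1\|)\le L$.

**(A.3)** $\mathbb E|\varepsilon_1|^3\le L$. On the unit ball of $\mathbb R^d$, we have $f\ge1/L$, and the partial derivatives of $f$ of orders $0,\ldots,\lceil s\rceil$ are continuous and bounded by $L$.

**(A.4)** $\mathbb E\log(1+\|\mathbf X_j\|)\le L$ for each $j\ge1$.

Let $f_\nu$ be the standardized Student density, that is, the density of $\sqrt{(\nu-2)/\chi^2_\nu}\,N$, where $N\sim\mathrm N_d(0,\mathrm I_d)$ is independent of $\chi_\nu^2$. Throughout, $L$ is fixed and so large that (A.3) holds for the standard normal density and for each $f_\nu$ with $\nu\ge4$. We also require $L\ge2+\sqrt{2d/(1-\varrho^2)}$.

**Remark 2.1.** Consider a constant conditional correlation GARCH model with a nonsingular correlation matrix. Its vector of conditional variances is
$$b+\sum_{k\ge1}A_k(x_k\odot x_k),$$
where $\odot$ is the componentwise product, $b$ has positive entries and the $A_k$ have nonnegative entries. If $|A_k|=O(\varrho^{2k})$, this is a continuous quadratic polynomial on $\mathbb H$. Hence (A.1) holds for every $s$, with a suitable $L$. For the univariate GARCH(1,1) model, in which $\beta$ multiplies the lagged variance, the condition is $\varrho^2\ge\beta$.

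Suppose also that $\sum_kA_k$ has spectral radius less than one, and that the series is started at zero or is stationary with finite variance. Then its second moments are bounded uniformly in $j$ and $f$, so (A.4) holds for large $L$.

## 3. The optimal separation rate

We measure non-normality by the distance that underlies the BHEP tests (Henze and Wagner, 1997). For a fixed $\gamma>0$, let
$$\Delta(f)=\Big(\int_{\mathbb R^d}|\varphi_f(t)-\varphi_0(t)|^2\,\mathrm e^{-\gamma|t|^2}\,\mathrm dt\Big)^{1/2}.$$
The null hypothesis $\mathcal P_0$ consists of all models that satisfy (A.1) and (A.2) and have standard normal innovations. The alternative $\mathcal P_1(r)$ consists of all models that satisfy (A.1)–(A.4) and $\Delta(f)\ge r$. For a set $\mathcal Q$ of models, put
$$\mathcal R_n(\mathcal Q)=\inf_\psi\Big\{\sup_{P\in\mathcal P_0}\mathbb E_P\psi+\sup_{P\in\mathcal Q}\mathbb E_P(1-\psi)\Big\},$$
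where $\psi$ runs through all tests based on $X_1,\ldots,X_n$. Recall $\rho_n$ from (1.1).

**Theorem 3.1.** *There is a constant $C$ such that, as $n\to\infty$,*

*a) $\mathcal R_n\big(\mathcal P_1(\rho_n(\log n)^{C})\big)\to0$,*

*b) $\mathcal R_n\big(\mathcal P_1(\rho_n(\log n)^{-C})\big)\to1$.*

**Proof.** a) Use the test of Section 5, and put $u=\varphi_f-\varphi_0$. Under $\mathcal P_0$ we have $u=0$, so Theorem 5.1 a) shows that the size tends to zero. The norm in (5.3) satisfies $\|u\|_w\ge c\Delta(f)$. Hence, with $C=C_3+1$, the two parts of Theorem 5.1 show that the power tends to one uniformly.

b) Take $\Sigma\equiv\mathrm I_d$, $\mathbf X_1=0$ and $f=f_\nu$, where $\nu=\rho_n^{-1}(\log n)^{C'}$ and $C'$ is the constant of Corollary 4.2. This model satisfies (A.1)–(A.4). By (4.1), it belongs to $\mathcal P_1(\rho_n(\log n)^{-C'-1})$ for large $n$. Now apply Corollary 4.2 b). ∎

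**Remark 3.2.** The exponent has the following informal explanation. Resolving a bounded past to precision $r$ takes about $\exp(d\log^2(1/r)/(2\ell))$ cells. This number equals $n$ at $r=\mathrm e^{-\sqrt2\lambda}$, and it equals $n^2$ at $r=\mathrm e^{-2\lambda}$. Below the second scale no cell is visited twice. Volatility fluctuations of size $r^s$ then look like independent noise, and they change the apparent innovation law by $r^{2s}=\rho_n$.

At the first scale, $\Sigma$ can be estimated with an error of about $\mathrm e^{-\sqrt2s\lambda}$. Cancellation to first order leaves the square of this error, and cancellation to second order leaves its cube. Since $2\sqrt2<4<3\sqrt2$, a second-order correction suffices for every $s$ and $d$.

**Remark 3.3.** The level in part a) does not require (A.4). Imposing (A.4) under the null hypothesis would not change the theorem, since the null models used for part b) have $\Sigma\le2\mathrm I_d$ and thus satisfy it.

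## 4. Student innovations

The next result shows that Student tails can be reproduced by a small smooth change of any given volatility.

**Theorem 4.1.** *There are a constant $C$ and a sequence $o_n\to0$ with the following property for all large $n$. For each $\nu\ge\rho_n^{-1}(\log n)^C$, there is a random function $v:\mathbb H\to(0,\infty)$ such that*

*a) each realization satisfies $\|v-1\|_{C^s(\mathbb H)}\le1/\log n$;*

*b) for each Borel $\Sigma_0\ge L^{-1}\mathrm I_d$ and each law of $\mathbf X_1$, the following two laws of $(X_1,\ldots,X_n)$ are within total variation distance $o_n$:*

- *the law under volatility $\Sigma_0$ and innovation density $f_\nu$;*
- *the mixture over $v$ of the laws under volatility $v\Sigma_0$ and standard normal innovations.*

To relate $\nu$ to the distance $\Delta$, we note that
$$\Delta(f_\nu)\ge c/\nu,\qquad\nu\ge4.\tag{4.1}$$
Indeed, put $\Theta=(\nu-2)/\chi^2_\nu$ and $Y=|t|^2(\Theta-1)/2$. Then $\mathbb EY=0$, and for $|t|\le1$,
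$$\varphi_{f_\nu}(t)-\varphi_0(t)=\varphi_0(t)\,\mathbb E\big[\mathrm e^{-Y}-1+Y\big]\ge\frac{\varphi_0(t)|t|^4}{12}\,\mathbb E\big[(\Theta-1)^2\mathbf 1\{|\Theta-1|\le1\}\big].$$
The last expectation is positive and continuous in $\nu$. It is at least $c/\nu$, because $\sqrt\nu(\Theta-1)$ converges in distribution to $\mathrm N(0,2)$.

**Corollary 4.2.** *Suppose that $\Sigma_0$ satisfies (A.1) with some constant smaller than $L$. Let $P_n$ be a model with volatility $\Sigma_0$ and innovation density $f_{\nu_n}$, $\nu_n\ge4$, that satisfies (A.4). There is a constant $C$ such that*

*a) $\mathcal R_n(\{P_n\})\to0$ if $\nu_n\le\rho_n^{-1}(\log n)^{-C}$,*

*b) $\mathcal R_n(\{P_n\})\to1$ if $\nu_n\ge\rho_n^{-1}(\log n)^{C}$.*

**Proof.** Part a) follows from (4.1) and Theorem 3.1 a). For b), Theorem 4.1 a) and the product rule show that each realization of $v\Sigma_0$ satisfies (A.1) for large $n$. Thus Theorem 4.1 b) compares $P_n$ with a mixture of members of $\mathcal P_0$. The two error probabilities of any test therefore add up to at least $1-o_n$. ∎

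Solving $\log\nu\sim4s\lambda$ for $\log n$ gives (1.2).

**Remark 4.3.** Suppose that a test, parametric or not, has power tending to one against a GARCH model with $\nu=n^\alpha$ degrees of freedom, for some $\alpha>0$. By Theorem 4.1, it also rejects with probability tending to one along a sequence of models whose innovations are exactly Gaussian. Their volatilities differ from the GARCH volatility by a factor that tends to one in $C^s(\mathbb H)$.

## 5. A test that attains the rate

Put $s_*=\min(s,1)$ and
$$\delta=\mathrm e^{-5s\lambda},\qquad K=\Big\lceil\frac{5s\lambda}{s_*\ell}\Big\rceil,\qquad Q=\big[0,(\log n)^{-1/s_*}\big]^d,$$
$$J=\big\lfloor n\,\mathrm e^{-C_1\lambda\log\lambda}\big\rfloor,\qquad m_1=\Big\lfloor\frac{\sqrt{1.8}\,\lambda}{\ell}\Big\rfloor,\qquad m_2=\Big\lfloor\frac{2\lambda}{\ell}-C_2\log\lambda\Big\rfloor.$$
The constants $C_1$, $C_2$ and, below, $C_3$ will be chosen sufficiently large, in this order. For large $n$, we have $m_1\le m_2\le K$.

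We identify $z\in Q^K$ with $(z_1,\ldots,z_K,0,0,\ldots)\in\mathbb H$, and we write $\mu$ for the uniform distribution on $Q^K$. Let $\mathcal C_m$ be the partition of $Q^K$ obtained by cutting, for each $k<m$, each side of the $k$th factor into $2^{\lceil(m-k)\ell/\log2\rceil}$ equal parts. These partitions are nested.

We also divide $Q$ into congruent small cubes $I$ whose side lies between $\delta^{1/s_*}/2$ and $\delta^{1/s_*}$. *Rounding* a point of $Q$ means replacing it by the center of its small cube.

**Calm blocks.** Divide the sample into consecutive blocks of length $2K+1$. The block that starts at time $i$ is *calm* if
$$\|(X_{i-1},\ldots,X_1,0,0,\ldots)\|\le\log n\quad\text{and}\quad X_i,\ldots,X_{i+K-1}\in Q.$$
For the $b$th calm block, let $S_b$ be the vector $(X_{i+K-1},\ldots,X_i)$ with rounded components, and put
$$Z_b=(X_{i+2K-1},\ldots,X_{i+K}),\qquad W_b=X_{i+2K}.$$
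The finite set of possible values of $S_b$ is denoted by $\mathcal S$. We use the first $3J$ calm blocks, and we put $\mathcal J_2=\{J+1,\ldots,2J\}$ and $\mathcal J_3=\{2J+1,\ldots,3J\}$.

**Pilot estimators.** On each cell of $\mathcal C_{m_1}$, fit polynomials in $Z_b$ of total degree at most $q$ by least squares, using those $b\le J$ for which $Z_b$ lies in the cell. Fitting the entries of
$$\tau(W_b)=W_bW_b^\top\mathbf 1\{|W_b|\le1/\delta\}$$
yields a matrix function $\widehat\Sigma(z)$. Fitting $\mathbf 1\{W_b\in I\}/|I|$ yields a function that we denote by $\widehat p(y\mid z)$ for $y\in I$. For $\sigma\in\mathcal S$ and $z\in Q^K$, put
$$\widehat p_\sigma(z)=\prod_{k=1}^K|Q|\;\widehat p(z_k\mid z_{k+1},\ldots,z_K,\sigma_1,\ldots,\sigma_k).\tag{5.1}$$

The procedure *stops* and accepts the null hypothesis if there are fewer than $3J$ calm blocks. It also stops if a fit is not unique, if $\widehat\Sigma$ is not positive definite everywhere, or if $\widehat p$ is not positive everywhere.

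**The statistic.** For $b>J$ with $Z_b\in Q^K$, put
$$\omega_b=\frac1{\widehat p_{S_b}(Z_b)},\qquad Y_b=\widehat\Sigma(Z_b)^{-1/2}W_b,\qquad R_b=\widehat\Sigma(Z_b)^{-1/2}\tau(W_b)\widehat\Sigma(Z_b)^{-1/2}-\mathrm I_d.$$
If $Z_b\notin Q^K$, put $\omega_b=0$ and omit the corresponding terms below. Let $\Pi(z,z')$ be the kernel of the orthogonal projection $\Pi$ of $L^2(\mu)$ onto the functions that are polynomials of total degree at most $3q$ on each cell of $\mathcal C_{m_2}$. Define
$$U_n(t)=U_{n,1}(t)-\tfrac18\varphi_0(t)\,U_{n,2}(t),\tag{5.2}$$
where
$$U_{n,1}(t)=\frac1J\sum_{b\in\mathcal J_2}\omega_b\Big\{\mathrm e^{\mathrm it^\top Y_b}-\varphi_0(t)\big(1-\tfrac12t^\top R_bt\big)\Big\},$$
$$U_{n,2}(t)=\frac1{J^2}\sum_{b\in\mathcal J_2}\sum_{b'\in\mathcal J_3}\omega_b\,\omega_{b'}\,\Pi(Z_b,Z_{b'})\,(t^\top R_bt)(t^\top R_{b'}t).$$
Like the statistic of Henze, Jiménez-Gamero and Meintanis (2019), $U_{n,1}$ is insensitive to first order to errors in the volatility. The term $U_{n,2}$ removes their second-order effect. With
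$$\|F\|_w^2=\int_{\mathbb R^d}|F(t)|^2(1+|t|)^{-d-7}\,\mathrm dt,\tag{5.3}$$
we reject if the procedure does not stop and $\|U_n\|_w>\rho_n(\log n)^{C_3}$.

**Theorem 5.1.** *Let $u=\varphi_f-\varphi_0$. The constants $C_1,C_2,C_3$ can be chosen so that the following statements hold.*

*a) Uniformly over the models that satisfy (A.1)–(A.3), with probability tending to one, either the procedure stops or*
$$\|U_n-u\|_w\le\tfrac12\|u\|_w+\rho_n(\log n)^{C_3}.$$

*b) Uniformly over the models that satisfy (A.1)–(A.4), the probability of stopping tends to zero.*

## 6. Conclusion

Under smooth and geometrically fading dependence, non-Gaussian innovations can be told apart from unmodeled volatility. For fixed alternatives this can be done consistently, but the best uniform rate is $\rho_n$, up to logarithmic factors. Power against Student alternatives at polynomial rates thus rests on assumptions about the volatility that go beyond smoothness and fading memory.

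We have not determined the power of $\log n$ in Theorem 3.1. Our test requires knowledge of $s$, $\varrho$ and $L$, and it discards most of the sample. Its purpose is to establish the rate, and we make no claim about its behavior at practical sample sizes.

## 7. Appendix: Technical proofs

Section 7.1 proves Theorems 4.1 and 5.1. The propositions used for the latter are proved in Section 7.2.

### 7.1 Proofs

**Proof of Theorem 4.1.** Let $m=\lceil2\lambda/\ell\rceil+m_0$, where the integer constant $m_0$ will be chosen at the end. Put $r=\varrho^m$ and $D=md$, so that $r^{-s}\le C\rho_n^{-1/2}$ and $D\lesssim1$. The linear map
$$\pi(x)=r^{-1}(\varrho x_1,\ldots,\varrho^mx_m)$$
from $\mathbb H$ to $\mathbb R^D$ has norm $1/r$.

*A smooth Gaussian field of finite range.* Choose a smooth function $\chi:\mathbb R\to[0,1]$ with compact support in $(-\frac12,\frac12)$ such that
$$\chi(y)=1\ \text{ for }\ |y|\le\tfrac12-\tfrac1{2(D+1)},\qquad|\chi^{(k)}|\le C D^k\ \text{ for }\ k\le q+1.$$
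We use the classical covering by diagonally shifted grids,
$$\Lambda=\bigcup_{i=0}^D\Big(\mathbb Z^D+\frac i{D+1}(1,\ldots,1)\Big).$$
For $a\in\Lambda$ and $y\in\mathbb R^D$, put $\beta_a(y)=\prod_{l=1}^D\chi(y_l-a_l)$.

Each $y$ lies in the support of at most one $\beta_a$ from each grid. Moreover, $\beta_a(y)=1$ for some $a$. To see this, fix a coordinate $l$. At most one $i$ is such that $y_l-i/(D+1)$ has distance less than $1/(2(D+1))$ from $\frac12+\mathbb Z$. Hence one of the $D+1$ grids avoids this for all $D$ coordinates.

With i.i.d. standard normal variables $\xi_a$, define
$$\xi(y)=\sum_a\xi_a\beta_a(y)\Big/\Big(\sum_a\beta_a(y)^2\Big)^{1/2}.$$
Then $\xi(y)\sim\mathrm N(0,1)$ for each $y$. Define $\xi^*$ in the same way, after clipping each $\xi_a$ to $[-\log n,\log n]$. The denominator is at least one, and at most $D+1$ terms contribute at any point. Therefore $|\xi^*|\le(\log n)^2$ for large $n$, and the derivatives of $\xi^*$ up to order $q+1$ are $\widetilde O(1)$, uniformly in $y$ and in the coefficients.

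*Transformation to the Student mixing law.* Let $\Psi$ be the increasing map that transports $\mathrm N(0,1)$ to the law of $\sqrt{\chi^2_\nu}$. This law has a density $g(y)\propto y^{\nu-1}\mathrm e^{-y^2/2}$ on $(0,\infty)$.

By the contraction theorem of Caffarelli (2000), the increasing map from $\mathrm N(0,1)$ to a law with density $\exp(-y^2/2-\phi(y))$, where $\phi$ is convex, is 1-Lipschitz. Thus $0<\Psi'\le1$. Since $\Psi(0)$ is the median, Chebyshev's inequality gives $|\Psi(0)-\sqrt\nu|\le C$.

Put $h(y)=(\log g)'(y)=(\nu-1)/y-y$. The product $g(\Psi)\Psi'$ is the standard normal density, so logarithmic differentiation yields
$$\Psi''(z)=-\Psi'(z)\big(z+h(\Psi(z))\Psi'(z)\big).$$
For $|z|\le(\log n)^2$, we have $\Psi(z)=\sqrt\nu+\widetilde O(1)$. At these points, $h$ is $\widetilde O(1)$, and each of its derivatives is bounded. By induction, $\Psi^{(k)}(z)=\widetilde O(1)$ for $1\le k\le q+1$.

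Put $G=(\nu-2)/\Psi^2$. It follows that $G-1$ and its derivatives up to order $q+1$ are $\widetilde O(\nu^{-1/2})$ on this range. We set
$$v(x)=G\big(\xi^*(\pi(x))\big).$$
The chain rule gives $\|D^k(v-1)\|\lesssim\nu^{-1/2}r^{-k}$ for $0\le k\le q+1$. Use the bound of order $q$ when $\|x-y\|\ge r$, and the bound of order $q+1$ otherwise. This gives
$$\|v-1\|_{C^s(\mathbb H)}\lesssim\nu^{-1/2}r^{-s}\le C(\nu\rho_n)^{-1/2}.$$
Hence a) holds if the constant in the theorem is large enough.

*Comparison of the laws.* Generate the Gaussian-innovation series step by step, and reveal a coefficient $\xi_a$ when it is first needed. The revealed coefficients form an i.i.d. standard normal sequence, and at most $n(D+1)$ of them are used. Replacing $\xi^*$ by $\xi$ therefore changes the mixture by at most $n(D+1)\mathbb P(|\xi_a|>\log n)\to0$ in total variation. We may thus work with $\xi$.

Call $j$ a *return* if, for some $1\le i<j$, all coordinates of $\pi(\mathbf X_i)-\pi(\mathbf X_j)$ are smaller than one in absolute value. If $j$ is not a return, none of the coefficients needed at time $j$ has been revealed. Given the past, $G(\xi(\pi(\mathbf X_j)))$ then has the law of $(\nu-2)/\chi^2_\nu$. Consequently, $X_j$ has the same conditional law as in the Student model.

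The two laws of $(\mathbf X_1,X_1,\ldots,X_n)$ therefore coincide on the event that there is no return up to time $n$. Their distance is at most the probability of a return in the Student model.

In that model, the conditional density of each $X_j$ is bounded by a constant $C_0$, uniformly in $\nu$. A return of $j$ to $i$ requires $X_{j-k}$ to lie in the cube of side $2\varrho^{m-k}$ centered at $X_{i-k}$, for $k=1,\ldots,m$. Each center is known before $X_{j-k}$ is generated. If $j>m$, we condition successively on these $m$ observations. If $2\le j\le m$, we use only $k=1$. The probability of a return is thus at most
$$n^2(2^dC_0)^m\,\mathrm e^{-d\ell m(m-1)/2}+m^2C_0(2\varrho^{m-1})^d.$$
For $m\ge2m_0$, we have $d\ell m(m-1)/2\ge2\log n+d\ell(m_0-1)m/2$. Choose $m_0$ with $d\ell(m_0-1)/2>\log(2^dC_0)$. Then both terms tend to zero, which proves b). ∎

**Proof of Theorem 5.1.** All estimates below are uniform over the models in question. By (A.2), $\mathbb P(\|\mathbf X_1\|>\log n)\to0$. We may therefore condition on $\mathbf X_1$ and assume $\|\mathbf X_1\|\le\log n$.

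If there are fewer than $3J$ calm blocks, we complete the list, for the proof only, with independent artificial ones. Each is obtained by running (2.1) for $K+1$ steps from the past $0$, with $S_b$ the rounded version of $0\in Q^K$. This does not affect the test.

Let $\mathcal G_b$ be the information available just before the components of $Z_b$ are generated, and write $\mathbb E_b=\mathbb E[\,\cdot\mid\mathcal G_b]$. Then $S_b$ is $\mathcal G_b$-measurable, and $(Z_b,W_b)$ is $\mathcal G_{b+1}$-measurable. The *compensator* of an average $J^{-1}\sum_b\zeta_b$ is $J^{-1}\sum_b\mathbb E_b\zeta_b$.

*Preliminaries.* The conditional density of an observation given the past $x$ is
$$p(y\mid x)=\det\Sigma(x)^{-1/2}f\big(\Sigma(x)^{-1/2}y\big).$$
For large $n$, the argument of $f$ lies in the unit ball whenever $y\in Q$. By (A.1), (A.3) and the chain rule, we have for $y,y'\in Q$ and $x,x'\in\mathbb B$
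$$\begin{gathered}c\le p(y\mid x)\le C,\qquad\|p(y\mid\cdot)\|_{C^s(\mathbb B)}+\|\Sigma^{-1/2}\|_{C^s(\mathbb B)}\le C,\\ |p(y\mid x)-p(y'\mid x')|+|\Sigma(x)-\Sigma(x')|\le C\big(|y-y'|+\|x-x'\|^{s_*}\big).\end{gathered}\tag{7.1}$$
Define $p_\sigma$ by (5.1) with $p$ in place of $\widehat p$, and put $\kappa=(|Q|\,p(0\mid0))^K$. Then $\log(1/\kappa)=O(\lambda\log\lambda)$. Also, $\mathcal S$ has $\exp(O(K\lambda))=n^{O(1)}$ elements.

The partition $\mathcal C_m$ has at most $2^{dm}\exp(d\ell m^2/2)$ cells, all of equal measure and of diameter $\widetilde O(\varrho^m)$ in $\mathbb H$. Let $M_i$ be the number of cells of $\mathcal C_{m_i}$, and put $\eta=\mathrm e^{-\sqrt{1.8}\,s\lambda}$. Since $3\sqrt{1.8}>4$, we have for large $n$
$$\begin{gathered}M_1\le n^{0.9+o(1)},\qquad M_2\le n^2\mathrm e^{-C_2\lambda\log\lambda},\\ \varrho^{m_1s}\lesssim\eta,\qquad\varrho^{m_2s}\lesssim\rho_n^{1/2},\qquad\eta^3\le\rho_n,\qquad\eta^2\le\rho_n^{1/2}.\end{gathered}\tag{7.2}$$

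On any cell, the polynomials of a fixed total degree have a basis of products of Legendre polynomials that is orthonormal for the uniform law on the cell. This basis has $\widetilde O(1)$ elements, each bounded by $C$. Consequently,
$$\sup_z\int|\Pi(z,z')|\,\mu(\mathrm dz')\lesssim1,\qquad\sup_z\int\Pi(z,z')^2\,\mu(\mathrm dz')\lesssim M_2.\tag{7.3}$$

Part b) follows from Propositions 7.3 and 7.4. For part a), we condition on $\mathcal G_{J+1}$ and assume the conclusion of Proposition 7.4.

*The weights.* By (7.1), we have $p_\sigma/\widehat p_\sigma=1+e_\sigma$, where $\sup_{\sigma,z}|e_\sigma(z)|\lesssim\eta$. Put
$$B(z)=\widehat\Sigma(z)^{-1/2}\Sigma(z)^{1/2},\qquad V(z)=B(z)B(z)^\top-\mathrm I_d.$$
Then $|B-\mathrm I_d|+|V|\lesssim\eta$. Moreover, $\omega_b\le C/\kappa$ and $|R_b|\le C\delta^{-2}$.

By Proposition 7.1, the conditional mean of $R_b$ given $\mathcal G_b$ and $Z_b=z\in Q^K$ is $V(z)+\widetilde O(\delta)$. Here the truncation contributes at most $C\delta$, because of the third moment bound. The conditional mean of $|R_b|$ is at most $C$. Hence, for each bounded function $F$ that is determined by $\mathcal G_b$,
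$$\mathbb E_b\big[\omega_b(1+|R_b|)|F(Z_b)|\big]\le C\int|F|\,\mathrm d\mu,\tag{7.4}$$
$$\mathbb E_b\big[\omega_bR_bF(Z_b)\big]=\int FV(1+e_{S_b})\,\mathrm d\mu+\widetilde O(\delta)\int|F|\,\mathrm d\mu.\tag{7.5}$$

*The linear term.* The summands of $U_{n,1}$ have $\|\cdot\|_w$-norm at most $C\kappa^{-1}\delta^{-2}=n^{o(1)}$, and $J=n^{1-o(1)}$. By orthogonality of martingale differences, the distance of $U_{n,1}$ from its compensator has second moment at most $n^{-1+o(1)}=o(\rho_n^2)$.

Given $\mathcal G_b$ and $Z_b=z\in Q^K$, the mean of $\mathrm e^{\mathrm it^\top Y_b}$ is $\varphi_f(B(z)^\top t)+\widetilde O(\delta)|t|$. Since $|V|\le1/2$ for large $n$, Taylor's formula gives, uniformly in $t$,
$$\varphi_0(B^\top t)=\varphi_0(t)\,\mathrm e^{-t^\top Vt/2}=\varphi_0(t)\Big(1-\tfrac12t^\top Vt+\tfrac18(t^\top Vt)^2\Big)+\widetilde O(\eta^3).$$
The conditional mean of the $b$th summand is therefore
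$$\int\Big[u(B^\top t)+\tfrac18\varphi_0(t)(t^\top Vt)^2\Big](1+e_{S_b})\,\mathrm d\mu+\widetilde O(\rho_n)(1+|t|).$$
By Proposition 7.5, $\|u(B^\top\cdot)-u\|_w\le\frac14\|u\|_w+\widetilde O(\eta^3)$. The factor $1+e_{S_b}$ adds an error of norm $\widetilde O(\eta)\|u\|_w+\widetilde O(\eta^3)$. Thus, with probability tending to one,
$$\Big\|U_{n,1}-u-\tfrac18\varphi_0\int(t^\top Vt)^2\,\mathrm d\mu\Big\|_w\le\tfrac12\|u\|_w+\widetilde O(\rho_n).\tag{7.6}$$

*The quadratic term.* Fix two matrix positions. Denote the corresponding entries of $R_b$ by $r_b,r_b'$, and those of $V$ by $g,g'$. In view of (5.2) and (7.6), it remains to show that, with probability tending to one,
$$A:=\frac1{J^2}\sum_{b\in\mathcal J_2}\sum_{b'\in\mathcal J_3}\omega_b\omega_{b'}\Pi(Z_b,Z_{b'})\,r_br'_{b'}=\int gg'\,\mathrm d\mu+\widetilde O(\rho_n).\tag{7.7}$$

We first treat the projection bias. We have
$$V=\Sigma^{-1/2}(\Sigma-\widehat\Sigma)\Sigma^{-1/2}+\widetilde O(\eta^2).$$
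On a cell of $\mathcal C_{m_2}$, the function $\widehat\Sigma$ is a polynomial of degree at most $q$, because the partitions are nested. On the same cell, $\Sigma$ and $\Sigma^{-1/2}$ differ from their Taylor polynomials of degree $q$ by $\widetilde O(\varrho^{m_2s})$. By (7.2), $V$ is thus within $\widetilde O(\rho_n^{1/2})$ of a polynomial of degree at most $3q$. Hence
$$\int gg'\,\mathrm d\mu-\int g\,\Pi g'\,\mathrm d\mu=\int(g-\Pi g)(g'-\Pi g')\,\mathrm d\mu=\widetilde O(\rho_n).\tag{7.8}$$

Next, put
$$F(z)=\frac1J\sum_{b\in\mathcal J_2}\omega_br_b\Pi(Z_b,z),\qquad\text{so that}\qquad A=\frac1J\sum_{b'\in\mathcal J_3}\omega_{b'}r'_{b'}F(Z_{b'}).$$
By (7.3), (7.4) and Proposition 7.2, with probability tending to one,
$$\int|F|\,\mathrm d\mu\lesssim\frac1J\sum_{b\in\mathcal J_2}\omega_b|r_b|\le C.\tag{7.9}$$
By (7.3) and (7.4), the compensator of $F$ is uniformly $\widetilde O(1)$. Each summand of $F$ has squared $L^2(\mu)$-norm $\widetilde O(\kappa^{-2}\delta^{-4}M_2)$. Orthogonality therefore gives
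$$\mathbb E\int F^2\,\mathrm d\mu\lesssim1+\kappa^{-2}\delta^{-4}M_2/J.$$
The function $F$ is known before the blocks in $\mathcal J_3$ begin. By (7.4), the difference between $A$ and its compensator over $\mathcal J_3$ has second moment at most
$$\frac{C}{J\kappa\delta^4}\,\mathbb E\int F^2\,\mathrm d\mu\lesssim\kappa^{-3}\delta^{-8}\Big(\frac1J+\frac{M_2}{J^2}\Big).$$
The quantities $\kappa^{-1}$, $\delta^{-1}$ and $n/J$ are at most $\exp(O(\lambda\log\lambda))$, with constants that do not involve $C_2$. By (7.2), the last bound is $o(\rho_n^2)$ if $C_2$ is large enough.

Put $g'_\sigma=g'(1+e_\sigma)$. From (7.5) and (7.9) we now obtain, with probability tending to one,
$$A=\frac1J\sum_{b'\in\mathcal J_3}\int F\,g'_{S_{b'}}\,\mathrm d\mu+\widetilde O(\rho_n).\tag{7.10}$$
The variables $S_{b'}$ may depend on $F$. We deal with this by controlling all $\sigma\in\mathcal S$ simultaneously.

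For each fixed $\sigma$, the function $g'_\sigma$ is determined by the pilot estimators, and $|\Pi g'_\sigma|\lesssim\eta$ by (7.3). Apply Proposition 7.2 to each of the $n^{O(1)}$ values of $\sigma$, and then use (7.5). With probability tending to one, for all $\sigma$,
$$\begin{aligned}\int Fg'_\sigma\,\mathrm d\mu&=\frac1J\sum_{b\in\mathcal J_2}\omega_br_b\,(\Pi g'_\sigma)(Z_b)\\&=\frac1J\sum_{b\in\mathcal J_2}\int g(1+e_{S_b})\,\Pi g'_\sigma\,\mathrm d\mu+\widetilde O(\delta)\\&=\int g\,\Pi g'\,\mathrm d\mu+\widetilde O(\eta^3).\end{aligned}$$
The last step uses (7.3) and the fact that $g$, $g'$ and all $e_\sigma$ are $\widetilde O(\eta)$. Together with (7.2), (7.8) and (7.10), this proves (7.7). Choosing $C_3$ large enough completes the proof. ∎

### 7.2 Some auxiliary results

We keep the setting and the preliminary notation of the proof of Theorem 5.1, and $n$ is large.

**Proposition 7.1.** *We have $\kappa/2\le p_\sigma\le2\kappa$ on $Q^K$. Given $\mathcal G_b$, the law of $Z_b$ restricted to $Q^K$ has a $\mu$-density of the form $p_{S_b}(1+\widetilde O(\delta))$, which also lies between $\kappa/2$ and $2\kappa$. Given in addition $Z_b=z\in Q^K$, the vector $W_b$ has density $p(\cdot\mid x)$ for some $x\in\mathbb B$ with $\|x-z\|^{s_*}\lesssim\delta$.*

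**Proof.** By (7.1), each factor of $p_\sigma$ equals $|Q|\,p(0\mid0)(1+O(1/\log n))$. Since $K=O(\sqrt{\log n})$, we have $p_\sigma=\kappa(1+o(1))$.

At the start $i$ of a calm block, $\|\mathbf X_i\|\le2\log n$, because the unobserved part of the past has norm at most $\|\mathbf X_1\|$. As long as the observations stay in $Q$, we therefore have $\|\mathbf X_j\|\le2\log n+1$.

Let $i+K\le j\le i+2K$, and suppose that $X_i,\ldots,X_{j-1}\in Q$. Deleting all but the latest $K$ observations changes $\mathbf X_j$ by $\varrho^K\|\mathbf X_{j-K}\|\lesssim\delta^{1/s_*}$ in norm. Rounding some of these $K$ observations changes it by at most $C\delta^{1/s_*}$. In particular, $\mathbf X_j\in\mathbb B$.

By (7.1), each of the $K$ true transition densities equals the corresponding density in $p_{S_b}$ times $1+\widetilde O(\delta)$. Multiplying them gives the assertion on $Z_b$. The case $j=i+2K$ gives the assertion on $W_b$. The same bounds hold for artificial blocks. ∎

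**Proposition 7.2.** *Let $b$ range over $J$ consecutive indices. Suppose that $\zeta_b$ is real and $\mathcal G_{b+1}$-measurable, with $|\zeta_b|\le n^{0.91}$ and $\mathbb E_b|\zeta_b|\le n^{0.01}$. Then*
$$\mathbb P\Big(\Big|\frac1J\sum_b(\zeta_b-\mathbb E_b\zeta_b)\Big|>n^{-0.02}\Big)\le2\exp(-n^{0.02}).$$

**Proof.** Consider a martingale that starts at zero, has increments bounded in absolute value by $H$, and has conditional variances that add up to at most $s_0^2$. By the inequality of Freedman (1975), it exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2s_0^2+2Hx))$. Take $H=2n^{0.91}$, $s_0^2=Jn^{0.92}$ and $x=Jn^{-0.02}$, and recall that $J=n^{1-o(1)}$. ∎

Notice that $n^{-0.02}\le\delta$, and that the probability bound survives a union over $n^{O(1)}$ events.

**Proposition 7.3.** *Under (A.4), and if $C_1$ is large enough, the sample contains at least $3J$ calm blocks with probability tending to one.*

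**Proof.** There are $N=\lfloor n/(2K+1)\rfloor$ blocks. Before conditioning on $\mathbf X_1$, (A.4) gives
$$\mathbb P(\|\mathbf X_i\|>\log n)\le L/\log(1+\log n).$$
By Markov's inequality, with probability tending to one, at least half of the blocks start with $\|\mathbf X_i\|\le\log n$. Such a block satisfies the first condition for being calm, and its past has norm at most $\log n+1$ while the observations stay in $Q$.

By (A.1) and (A.3), $p(y\mid x)\ge c(1+\|x\|^2)^{-d/2}$ for $y\in Q$ and all $x$. The conditional probability that such a block is calm is thus at least
$$\theta=\big(c\,|Q|(\log n)^{-d}\big)^K\ge\exp(-C\lambda\log\lambda).$$
The number of calm blocks minus the sum of their conditional probabilities has variance at most $N$. With probability tending to one, this number is therefore at least $N\theta/2-N^{3/4}$, which exceeds $3J$ for large $C_1$. ∎

**Proposition 7.4.** *With probability tending to one, all least squares fits are unique, and*
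$$\sup_{y\in Q,\ z\in Q^K}\Big(|\widehat\Sigma(z)-\Sigma(z)|+|\widehat p(y\mid z)-p(y\mid z)|\Big)\lesssim\eta.$$
*In particular, $\widehat\Sigma$ is then positive definite and $\widehat p$ is positive.*

**Proof.** Let $h(W_b)$ be one of the fitted responses. Its target $g_h(z)$ is either an entry of $\Sigma(z)$, or $p(y_I\mid z)$, where $y_I$ is the center of $I$. There are $n^{o(1)}$ such responses, each bounded by $n^{o(1)}$. By (7.1), Proposition 7.1 and (A.3),
$$\mathbb E[h(W_b)\mid\mathcal G_b,Z_b=z]=g_h(z)+\widetilde O(\delta),\qquad z\in Q^K.$$

Fix a cell $A\in\mathcal C_{m_1}$, and let $P(z)$ be the vector of its orthonormal basis polynomials of degree at most $q$. Taylor's formula and (7.2) give $g_h=P^\top\vartheta+\widetilde O(\eta)$ on $A$, for some vector $\vartheta$. Put
$$\Gamma=\frac{M_1}{\kappa J}\sum_{b\le J}\mathbf 1\{Z_b\in A\}P(Z_b)P(Z_b)^\top.$$
By Proposition 7.1, the eigenvalues of the compensator of $\Gamma$ lie in $[1/2,2]$. Since $M_1/\kappa\le n^{0.9+o(1)}$, Proposition 7.2 applies to each entry. The dimension is $\widetilde O(1)$, so the eigenvalues of $\Gamma$ lie in $[1/4,3]$, outside an event of probability $\widetilde O(\exp(-n^{0.02}))$.

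For $Z_b\in A$, write $h(W_b)=P(Z_b)^\top\vartheta+a_b+\epsilon_b$. Here $a_b=\widetilde O(\eta)$, and $\epsilon_b$ is centered given $\mathcal G_b$ and $Z_b$, with $|\epsilon_b|\le n^{o(1)}$. The least squares coefficients satisfy
$$\widehat\vartheta-\vartheta=\Gamma^{-1}\frac{M_1}{\kappa J}\sum_{b\le J}\mathbf 1\{Z_b\in A\}P(Z_b)(a_b+\epsilon_b).$$
The contribution of the $a_b$ is $\widetilde O(\eta)$, since the diagonal entry of $\Gamma$ that belongs to the constant polynomial is at most $3$. The contribution of the $\epsilon_b$ is $\widetilde O(n^{-0.02})$, by Proposition 7.2.

As $|P|\lesssim1$, the fitted polynomial is within $\widetilde O(\eta)$ of $g_h$ on $A$. A union bound over cells and responses, together with $|p(y\mid z)-p(y_I\mid z)|\le C\delta$ for $y\in I$, gives the result. ∎

The last proposition is an interpolation inequality of Landau–Kolmogorov type.

**Proposition 7.5.** *Let $u=\varphi_f-\varphi_0$, where $f$ satisfies (A.3). If $|B-\mathrm I_d|\le c$, then*
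$$\|u(B^\top\cdot)-u\|_w\le\tfrac14\|u\|_w+C|B-\mathrm I_d|^3.$$

**Proof.** Write $B^\top=\mathrm I_d+hE$ with $h\ge0$ and $|E|=1$; we may assume $h>0$. For $0\le y\le1/2$, let $F_y(t)=u(t+yEt)$. A linear change of variables gives $\|F_y\|_w\le C\|u\|_w$.

The derivatives of $u$ up to order three are bounded by $C$, and $t\mapsto|t|^3$ has finite $\|\cdot\|_w$-norm. Hence there are functions $u_1,u_2$ of finite norm such that
$$\|F_y-u-yu_1-y^2u_2\|_w\le Cy^3.$$
Let $0<y\le1/4$. Applying this expansion at $y$ and $2y$ and solving for $u_1$ and $u_2$, we get
$$y\|u_1\|_w+y^2\|u_2\|_w\le C_*(\|u\|_w+y^3)$$
for some constant $C_*\ge1$. For $h\le y$, it follows that
$$\|F_h-u\|_w\le C_*\frac hy\big(\|u\|_w+y^3\big)+Ch^3.$$
The choice $y=4C_*h$ is admissible if $c$ is small, and it gives the assertion. ∎
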